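# The value of direct information in bandit problems with dependent side observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Side observations carry direct information about a bandit when their distribution identifies its parameters. For i.i.d. and finite Markov side observations, this is known to give bounded regret. We determine how much of the benefit survives under weaker assumptions. We consider two arms from a finite or regular one-parameter family, with rewards independent of a finite-valued side process whose marginal identifies the parameters. Suppose the strong mixing coefficients of this process are at most $\alpha(n)\downarrow0$. Bounded regret is attainable if $\sum\alpha(n)<\infty$. Otherwise, in the worst case, the Lai–Robbins theorem holds with the same constant and with $t$ replaced by $\sum_{n\le t}\alpha(n)$, both in the bound and in the definition of a good rule. A single rule attains this bound over the whole class. In particular, stationary ergodic direct information can be worthless to first order. Under pairwise or three-wise independence alone, the sharp worst-case rate is $\log\log t$, while four-wise independence gives bounded regret. The lower bounds rest on a construction of stationary processes that imitate one another on every time scale.

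*Keywords:* Two-armed bandit; Side information; Regret lower bound; Strong mixing; Limited independence

## 1. Introduction

In a two-armed bandit problem, a player chooses an arm $\phi_t\in\{1,2\}$ at each time $t$. Arm $i$ pays i.i.d. rewards with law $F_{\theta_i}$ and mean $\mu_{\theta_i}$. The player knows the family $\{F_\theta\}_{\theta\in\Theta}$ but not the configuration $C=(\theta_1,\theta_2)$. Write $M_C$ for the better arm, and let

$$T_{\inf}(t)=\sum_{n=1}^t1\{\phi_n\ne M_C\}$$

be the inferior sampling time. The regret is $|\mu_{\theta_1}-\mu_{\theta_2}|\,\mathsf E_CT_{\inf}(t)$, so it suffices to study $T_{\inf}$.

### 1.1. Uniformly good rules

A rule is *uniformly good* if $\mathsf E_CT_{\inf}(t)=o(t^\varepsilon)$ for every $C$ and $\varepsilon>0$. Let $I$ denote Kullback–Leibler information. When $M_C=2$, put

$$K_C=\inf\{I(\theta_1,\theta):\mu_\theta>\mu_{\theta_2}\},$$

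and define $K_C$ symmetrically when $M_C=1$. Here $\inf\emptyset=\infty$ and $1/\infty=0$. Lai and Robbins [8] showed that uniformly good rules satisfy

$$\liminf_{t\to\infty}\frac{\mathsf E_CT_{\inf}(t)}{\log t}\ge\frac1{K_C}.\tag{1.1}$$

The bound is attained for Bernoulli arms and Gaussian arms of known variance [8], and for finite $\Theta$ [1].

### 1.2. Bandit problems with direct information

Wang, Kulkarni and Poor [14,15] let the player see a side observation $X_t$ before each pull. In the first of their cases, called *direct information*, the law $G_C$ of the process $\{X_t\}$ determines $C$. They estimate $C$ from the side observations and pull the arm that the estimate favors. The expected inferior sampling time is then at most the sum of the estimator's error probabilities [14, Theorem 3.1]. This sum is finite in their examples, which are i.i.d. sequences, finite Markov chains and deterministic sequences. They give no lower bound for this case, and their discussion of necessary conditions concerns only the other cases.

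Later work has studied other sources of free information. These include structure shared by the arms [9] and an initial phase of free exploration [6]. The closest result is due to Degenne, Garcelon and Perchet [5]. When independent free samples arrive with frequency $\epsilon$, they show that the optimal regret has order $\log(1/\epsilon)$, up to doubly logarithmic terms, whereas following the leader costs order $1/\epsilon$. In these works the informative samples are independent. Dependent contexts appear, for example, in [4], but as covariates for the rewards. We know of no earlier lower bound that measures how dependence erodes direct information.

We prove such a bound and show that it is sharp, including its constant. The main step is to construct distinct stationary laws, each of which dominates a multiple of the others on all strings of length $n$. The multiple is essentially as large as the mixing rate or the degree of independence allows.

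Several probabilistic ingredients have precedents. Shields [12] and Xu [16] constructed ergodic counterexamples concerning divergence rates, and the idea of letting one process mimic another for long stretches appears in that literature. A zero divergence rate only makes the information $o(n)$, whereas we must control it on the scale $\log n$. Janson [7] and Bradley [3] constructed stationary pairwise independent sequences that violate the central limit theorem. Summability of deviation probabilities was studied under mixing by Berbee [2] and Rio [11], and under limited independence by Szynal [13]. Our Lemma C.1 is an elementary finite-horizon version of such results.

### 1.3. Examples

**Example 1.** Take Bernoulli arms with $\Theta=\{0.4,0.5,0.6\}$. At each time an adviser names a configuration. The adviser is right with probability $0.99$, and otherwise names a uniformly chosen wrong one. For $C=(0.4,0.5)$ we have $K_C\approx0.0811$.

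**Example 2.** Take Bernoulli arms with $\Theta=(0,1)$. Let $X_t\in\{0,1\}^2$ have law $F_{\theta_1}\otimes F_{\theta_2}$, so that each side observation is distributed as a free pull of both arms.

In both examples, i.i.d. side observations give bounded regret. We show that the same marginals are also compatible with each of the following.

- The side process is stationary and ergodic, its law under each $C$ is known to the player, and (1.1) holds unchanged.
- The side process has mixing coefficients at most $n^{-a}$, where $0<a<1$, and the optimal inferior sampling time is asymptotically $(1-a)\log t/K_C$.
- Any three side observations are independent, and the optimal inferior sampling time is asymptotically $\log\log t/K_C$.

Optimality here is among the good rules of Definition 2.3.

Section 2 sets out the model. Section 3 gives the construction and the lower bound, and Section 4 gives a matching scheme. Section 5 draws consequences and summarizes the results in a table. Section 6 concludes. The longer proofs are in the appendices.

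## 2. Formulations

### 2.1. Side information

The side observations take values in a set $\mathbf X$. Under $C$, the process $\{X_t\}$ has law $G_C$, and every $X_t$ has law $p_C$. The map $C\mapsto p_C$ is known. We exclude configurations with equal means, since they have no inferior arm.

The rewards are independent of $\{X_t\}$. This is the model of [14] with $F_\theta(\cdot|x)=F_\theta$, so any gain over (1.1) is due to direct information alone. The decision $\phi_t$ may depend on $X_1,\dots,X_t$, past rewards and independent randomization. We use three regularity conditions.

**R1:** $\mathbf X$ is finite, and the $p_C$ are distinct and have full support. No $p_C$ lies in the closure of $\{p_{C'}:M_{C'}\ne M_C\}$.

**R2:** $\mu_\theta$ is strictly increasing in $\theta\in\Theta\subseteq\mathbb R$. Also $0<I(\theta,\theta')<\infty$ for $\theta\ne\theta'$, and $K_C>0$ for all $C$. Either $\Theta$ is finite, or it is an open interval and each $I(\theta,\cdot)$ is continuous.

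**R3:** Without side observations, some rule has $\limsup_t\mathsf E_CT_{\inf}(t)/\log t\le1/K_C$ for all $C$. There are also tests $B_\nu\in\{1,2\}$, based on $\nu$ samples of each arm, such that $\mathsf P_C(B_\nu\ne M_C)$ decays exponentially in $\nu$ for each $C$.

For finite $\Theta$, the closure condition in R1 is automatic, and R3 follows from R2 by [1] and maximum likelihood testing. For the Bernoulli and Gaussian families, R3 follows from [8] and a comparison of sample means. Both examples above satisfy R1–R3.

### 2.2. Dependence properties

The $n$th *strong mixing coefficient* of $\{X_t\}$ is the supremum of $|\mathsf P(A\cap B)-\mathsf P(A)\mathsf P(B)|$ over all $s$, all $A\in\sigma(X_t:t\le s)$ and all $B\in\sigma(X_t:t\ge s+n)$.

For a stationary process indexed by $\mathbb Z$, let $\beta(n)$ be the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge n}$ and the product of their laws. It dominates the strong mixing coefficient, and $\beta(n)\to0$ implies ergodicity.

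**Definition 2.1** (*Dependence class*). Let $\alpha:\mathbb N\to(0,1]$ be nonincreasing and let $k\ge1$ be an integer. The class $\mathcal G(\alpha,k)$ consists of the families $\{G_C\}$ with marginals $p_C$ under which any $k$ side observations are independent and the strong mixing coefficients are at most $\alpha(n)$.

Taking $k=1$ removes the independence requirement. Taking $\alpha\equiv1$ removes the mixing requirement.

**Definition 2.2** (*Effective horizon*). The effective horizon of $\mathcal G(\alpha,k)$ is

$$H(t)=1+\sum_{n=1}^th(n),\qquad\text{where}\quad h(n)=\min\{\alpha(n),\,n^{-\lfloor k/2\rfloor}\}.$$

**Definition 2.3** (*$H$-good rules*). Suppose $H(t)\to\infty$. A rule is $H$-good for a family $\{G_C\}$ if $\mathsf E_CT_{\inf}(t)=o(H(t)^\varepsilon)$ for every $C$ and $\varepsilon>0$.

If $H$ grows at least as fast as a power of $t$, this is uniform goodness. In all cases, Theorem 4.1 shows that $H$-good rules exist.

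Only the lower bounds need the following assumption.

**A1:** $h(n)\to0$. If $k\in\{2,3\}$, then also $\displaystyle\sup_{n\le n'}\frac{n'h(n')}{nh(n)}<\infty$.

For $k=1$, this allows every rate $\alpha(n)\downarrow0$. For $k\in\{2,3\}$, it holds whenever $n\alpha(n)$ is eventually monotone, and in particular when $\alpha\equiv1$.

## 3. Lower bound

### 3.1. Side observations that imitate one another

When $\Theta$ is finite, call any two configurations *related*. When $\Theta$ is an interval, call $C$ and $C'$ related if $C-C'\in\mathbb Q^2$. Each configuration has countably many relatives. Write $G(x_1^n)$ for the probability under $G$ that $(X_1,\dots,X_n)=(x_1,\dots,x_n)$.

**Theorem 3.1** (Mutual imitation). *Assume R1, R2, A1 and $k\le3$. The class $\mathcal G(\alpha,k)$ contains a family of stationary laws with the following properties.*

*(i) Each $G_C$ has $\beta(n)\le h(n)$ for all $n$. If $k\in\{2,3\}$, it is three-wise independent.*

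*(ii) For any related $C,C'$, there are $\kappa>0$ and $r\in\mathbb N$ such that*

$$G_{C'}(x_1^n)\ge\kappa\,h(rn)\,G_C(x_1^n)\qquad\text{for all }n\text{ and }x_1^n.\tag{3.1}$$

*(iii) $G_C(x_1^n)\ge\eta\,G_C(x_1^{n-1})$ for all $C$, $n$ and $x_1^n$, where $\eta=\frac12\inf_{C,x}p_C(x)$.*

Under $G_{C'}$, rare blocks of time contain exact samples of $G_C$. These samples contain blocks of their own, so the family is defined by a fixed-point equation.

A long imitation creates positive correlations, which appears to rule out pairwise independence. We cancel them by placing imitations next to stretches with the opposite bias, in such a way that the covariances telescope across scales. A random amplitude with zero third moment then gives three-wise independence. Appendix A contains the proof.

**Remark.** For finite $\Theta$ we have $\eta>0$. By (iii), the wait for any letter after a stopping time then has conditional mean at most $1/\eta$, and each letter count stochastically dominates a binomial variable. These processes therefore have all three even distribution properties of [14, Section 2.2].

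### 3.2. The $\log H(t)$ lower bound

**Theorem 3.2.** *Assume R1, R2, A1 and $H(t)\to\infty$. Let the side observations follow the family of Theorem 3.1, which may be fully known to the player. Every $H$-good rule satisfies, for all $C$ and $\varepsilon>0$,*

$$\lim_{t\to\infty}\mathsf P_C\Big(T_{\inf}(t)\ge\frac{(1-\varepsilon)\log H(t)}{K_C}\Big)=1,\qquad\liminf_{t\to\infty}\frac{\mathsf E_CT_{\inf}(t)}{\log H(t)}\ge\frac1{K_C}.\tag{3.2}$$

By (3.1), the side observations under an alternative $C'$ pass for those of $C$ during order $H(t)$ of the first $t$ rounds, on average. Only the rewards can protect the player in those rounds. The player must therefore explore as much as in a traditional problem of length $H(t)$. The proof is in Appendix B.

## 4. Scheme achieving the lower bound

The scheme combines two independent opinions. The first is a guess $S_t$ made from the side observations. It is the arm $i$ for which $\{p_C:M_C=i\}$ is nearest, in the maximum norm, to the empirical distribution of $X_1,\dots,X_t$. Ties go to arm 1.

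The second comes from a traditional rule $\psi$, which issues a recommendation $\hat M_n$ after its $n$th pull. We need the following variant of the tight rules of [14, Definition 5.2].

**Lemma 4.1.** *Under R2 and R3, one can choose $\psi$ and $\hat M_n$ so that, for every $C$,*

$$\limsup_{n\to\infty}\frac{\mathsf E_CT^\psi_{\inf}(n)}{\log n}\le\frac1{K_C}\qquad\text{and}\qquad\mathsf E_CW<\infty,$$

*where $W=\sup(\{0\}\cup\{n\ge1:\hat M_n\ne M_C\})$.*

As in the composite rules of [14], the constituent $\psi$ sees only the rewards of its own pulls. Let $N$ count those pulls, starting from $0$.

**Algorithm 1** (*the decision at time $t$*)

1. Compute $S_t$.
2. If $N<H(t)$ or $S_t\ne\hat M_N$, let $\psi$ make its next pull and increase $N$ by one.
3. Otherwise pull arm $S_t$, and do not pass the reward to $\psi$.

**Theorem 4.1** (Asymptotic optimality). *Assume R1–R3, and fix any $\alpha$ and $k$. For every $C$ and $\varepsilon>0$ there is $c<\infty$ such that Algorithm 1 satisfies*

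$$\mathsf E_CT_{\inf}(t)\le\Big(\frac1{K_C}+\varepsilon\Big)\log H(t)+c$$

*for all $t$ and all families in $\mathcal G(\alpha,k)$, stationary or not.*

The scheme uses no knowledge of the side process beyond its marginals and $H$. Both results are proved in Appendix C.

## 5. A note on the necessity of the dependence properties

Throughout this section we assume R1–R3 and A1.

**Corollary 5.1** (Bounded regret). *Let $|\Theta|\ge3$. Every family in $\mathcal G(\alpha,k)$ admits a rule with $\sup_t\mathsf E_CT_{\inf}(t)<\infty$ for all $C$ if and only if $\sum_nh(n)<\infty$.*

*Proof.* Sufficiency is Theorem 4.1. If the sum diverges, a bounded rule for the family of Theorem 3.1 would be $H$-good. Some $K_C$ is finite because $|\Theta|\ge3$, so this contradicts (3.2). □

The scheme of [14, Section 3.1] ignores the rewards. In the worst case, all such schemes are exponentially worse than Algorithm 1.

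**Corollary 5.2** (Cost of separating learning and control). *Suppose $H(t)\to\infty$, and take the family of Theorem 3.1. If $C,C'$ are related and $M_C\ne M_{C'}$, then every rule that ignores the rewards has*

$$\mathsf E_CT_{\inf}(t)+\mathsf E_{C'}T_{\inf}(t)=\Omega(H(t)).$$

*Proof.* By (3.1), $\mathsf P_C(\phi_n\ne M_C)+\mathsf P_{C'}(\phi_n=M_C)\ge\kappa h(rn)$. Sum over $n$ and apply (B.1) below. □

The price in (3.2) must be paid even when the dependence is only a possibility.

**Corollary 5.3** (No adaptation). *Suppose $H(t)\to\infty$. If a rule is $H$-good for every stationary family in $\mathcal G(\alpha,k)$, then it satisfies (3.2) when the side observations are i.i.d.*

This is proved at the end of Appendix B.

**Table 1.** Worst-case optimal inferior sampling time under direct information, to first order. The unbounded entries are optimal among $H$-good rules.

| Assumption on $\{X_t\}$ | Order of $H(t)$ | $\mathsf E_CT_{\inf}(t)$ |
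|---|---|---|
| $\alpha(n)=1/\log(n+2)$ | $t/\log t$ | $\log t/K_C$ |
| $\alpha(n)=n^{-a}$, $0<a<1$ | $t^{1-a}$ | $(1-a)\log t/K_C$ |
| $\alpha(n)=1/n$ | $\log t$ | $\log\log t/K_C$ |
| Pairwise or three-wise independent | $\log t$ | $\log\log t/K_C$ |
| $\alpha(n)=1/(n\log(n+2))$, $k\le3$ | $\log\log t$ | $\log\log\log t/K_C$ |
| $\sum\alpha(n)<\infty$, or four-wise independent | $1$ | bounded |

## 6. Conclusions

Identifiability of the parameters from the side observations does not by itself improve the Lai–Robbins bound, even for stationary ergodic processes. Over the classes studied here, the guaranteed effect of direct information is to shorten the horizon from $t$ to $H(t)$. The constant $1/K_C$ does not change.

Two cases are not settled. The matching upper bound assumes that the reward distributions do not depend on $X_t$. For $k\in\{2,3\}$ and rates $\alpha$ that violate A1, the upper bound still holds, but we have not shown it to be sharp.

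## Appendix A. Proof of Theorem 3.1

### A.1. Random blocks

Consider countably many block types. Type $i$ has a length $\ell_i\ge1$, an intensity $\lambda_i\ge0$, and a law for a random word in $\mathbf X^{\ell_i}$. Put

$$w(d)=\sum_i\lambda_i(\ell_i-d)^+,\qquad d\ge0.$$

**Lemma A.1.** *If $w(0)\le1/8$, there is a stationary random collection of disjoint blocks in $\mathbb Z$ in which a block of type $i$ starts at any given site with probability $\lambda_i$. Fill the blocks with independent words, and the other sites with i.i.d. letters. The resulting process is stationary and has $\beta(n)\le18\,w(\lfloor n/3\rfloor)$.*

*Proof.* We use a hard-core thinning in the manner of Matérn [10]. Independently at each site, propose at most one candidate interval starting there, of type $i$ with probability $2\lambda_i$. Call a candidate *obstructed* if it meets another candidate that is at least as long.

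An obstructing candidate must contain an endpoint of the obstructed one. Hence a candidate of type $i$ is unobstructed with some probability $\rho_i\ge1-4w(0)\ge1/2$. Keep each unobstructed candidate with probability $1/(2\rho_i)$, using an independent coin. The kept intervals are disjoint and have intensities $\lambda_i$.

Attach to each site its candidate, coin, word and filler letter. These data are i.i.d., so the process is stationary.

Let $n\ge3$ and $b=\lfloor n/3\rfloor$. Construct $X^-$ on $t\le0$ after deleting all candidates that start at or after $b$. Construct $X^+$ on $t\ge n$ after deleting all candidates that start before $b$. These two sequences use disjoint data and are independent.

They agree with $X$ unless some candidate contains one of the pairs $\{0,b\}$, $\{b,2b\}$, $\{2b,3b\}$. That event has probability at most $6w(b)$. Using this coupling once for the joint law and once for each marginal gives $\beta(n)\le18w(b)$. For $n\le2$, cutting between sites $0$ and $1$ in the same way gives $\beta(n)\le6w(1)\le18w(0)$. □

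### A.2. One round of imitation

If $k\in\{2,3\}$, replace $h(n)$ by $n^{-1}\min_{i\le n}ih(i)$. By A1, this lowers $h$ by at most a constant factor. In that case we may therefore assume that $nh(n)$ is nonincreasing.

Let $\mathcal K$ be the set of families of stationary laws on $\mathbf X^{\mathbb Z}$ that have marginals $p_C$, satisfy (iii), and are three-wise independent if $k\ge2$. It contains the i.i.d. family. Given $G\in\mathcal K$, we define a new family $\Psi G$.

Fix $C'$ and write $p=p_{C'}$. Independently of $G$, fix a probability distribution $\pi$ with full support on the relatives of $C'$, and an integer $m\ge2$ with

$$\delta:=\frac1{m-1}\le\frac12\min_xp(x).$$

Blocks are of two kinds, and each carries a random pattern $(z_t)$.

- In a *plain* block, $z\equiv1$ with probability $1/m$, and otherwise $z\equiv-\delta$.
- A *split* block consists of $m$ consecutive parts of equal length. We put $z=1$ on one uniformly chosen part and $z=-\delta$ on the others.

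In both kinds, $\mathsf Ez_t=0$ and $\mathsf Ez_t^2=\delta$. For sites in different parts of a split block, $\mathsf Ez_sz_t=-\delta^2$.

Each block also carries a configuration $C\sim\pi$ and an amplitude $\xi\in\{1,-\delta\}$, with $\mathsf P(\xi=1)=\delta^3/(1+\delta^3)$. Thus $\mathsf E\xi^3=0$. All patterns, configurations and amplitudes are drawn independently. We refer to them, together with the blocks, as the *hidden variables*. Define vectors indexed by $\mathbf X$ by

$$u_t=\xi z_t(p_C-p)\ \text{ inside a block},\qquad u_t=0\ \text{ outside all blocks}.$$

Within a block, the sites with $\xi=z_t=1$ form an interval, possibly empty. Fill it with an independent sample from $G_C$, which we call a *copy*. At all other sites, draw independent letters with laws $p+u_t$.

At such a site inside a block, $\xi z_t\in\{-\delta,\delta^2\}$. So $p+u_t$ is either at least $p/2$ or a convex combination of $p$ and $p_C$. It is therefore a probability vector with all entries at least $\eta$. Once the intensities are specified, Lemma A.1 defines $(\Psi G)_{C'}$.

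**Intensities for $k=1$.** Put $f(d)=h(3d+2)/18$. Use only plain blocks, and give length $\ell$ the intensity $(f(\ell-1)-f(\ell))/\ell$. Since $f(d)\to0$,

$$\tfrac12f(2d)\le w(d)=\sum_{\ell>d}\big(f(\ell-1)-f(\ell)\big)\Big(1-\frac d\ell\Big)\le f(d).\tag{A.1}$$

**Intensities for $k\in\{2,3\}$.** Put $a_j=m^jh(3m^j)/72$, which is nonincreasing in $j$. For each $j\ge1$, use

- split blocks of length $m^j$, with intensity $a_jm^{-2j}$;
- plain blocks of length $m^j$, with intensity $\delta(a_j-a_{j+1})m^{-2j}$.

Since $h(mn)\le h(n)/m$,

$$w(d)\le\sum_{j\ge1:\,m^j>d}2a_jm^{-j}=\frac1{36}\sum_{j\ge1:\,m^j>d}h(3m^j)\le\frac{h(3d+3)}{18}.\tag{A.2}$$

In both cases, $18w(d)\le h(3d+2)$. Thus $w(0)\le1/18$, and Lemma A.1 shows that $(\Psi G)_{C'}$ has $\beta(n)\le h(n)$.

### A.3. Properties of $\Psi$

The theorem follows from three arguments.

**Argument 1.** *$\Psi$ maps $\mathcal K$ into itself.*

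**Argument 2.** *For related $C,C'$, there are $\kappa>0$ and $r\in\mathbb N$ such that $(\Psi G)_{C'}(x_1^n)\ge\kappa h(rn)G_C(x_1^n)$ for all $G\in\mathcal K$, $n$ and $x_1^n$.*

**Argument 3.** *$\Psi$ has a fixed point in $\mathcal K$.*

The fixed point satisfies (i) and (iii) because it lies in $\mathcal K$ and obeys the mixing bound above. It satisfies (ii) by Argument 2.

*Proof of Argument 1.* Given the hidden variables, the process is a concatenation of independent copies and independent letters. Each of these satisfies (iii). So (iii) holds conditionally, and hence after averaging.

Conditionally, every $X_t$ has law $p+u_t$, including at copied sites. Given only the blocks and their types, $u_t$ has mean zero. The marginal of $X_t$ is therefore $p$, which completes the case $k=1$.

Let $k\ge2$. Given the hidden variables, any three letters are independent. For distinct sites $t_1,t_2,t_3$ we thus have

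$$\mathsf P(X_{t_i}=x_i,\ i=1,2,3)=\mathsf E\prod_{i=1}^3\big(p(x_i)+u_{t_i}(x_i)\big).$$

It suffices to show that any product of two or three $u$'s at distinct sites has mean zero. Condition on the blocks and their types. Unless all the sites lie in one block, some site lies outside all blocks or is alone in its block, and the conditional mean vanishes. For three sites in one block, it vanishes because $\mathsf E\xi^3=0$.

For two sites at distance $d\ge1$, write $v=p_C-p$ with $C\sim\pi$. Then

$$\mathsf E\,u_t(x)u_{t+d}(x')=\mathsf E\xi^2\;\mathsf E[v(x)v(x')]\sum_i\lambda_i\Gamma_i(d),$$

where $\Gamma_i(d)$ is the sum of $\mathsf Ez_sz_{s+d}$ over all pairs at distance $d$ in a block of type $i$.

A plain block of length $m^j$ has $\Gamma(d)=\delta(m^j-d)^+$. A split block of that length contains $(m^j-d)^+$ such pairs, of which $m(m^{j-1}-d)^+$ lie within one part. Since $\delta+\delta^2=m\delta^2$, it has

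$$\Gamma(d)=\delta^2\big[m^2(m^{j-1}-d)^+-(m^j-d)^+\big].$$

Put $q_j=m^{-2j}(m^j-d)^+$, so that $q_0=0$ and $q_j\le m^{-j}$. Then

$$\sum_i\lambda_i\Gamma_i(d)=\delta^2\sum_{j\ge1}\big[a_j(q_{j-1}-q_j)+(a_j-a_{j+1})q_j\big]=\delta^2\sum_{j\ge1}(a_jq_{j-1}-a_{j+1}q_j)=0.\qquad\square$$

*Proof of Argument 2.* Let $E_n$ be the event that $\{1,\dots,n\}$ lies in one block and $z=1$ at all these sites. For $k=1$, (A.1) gives

$$\mathsf P(E_n)=\frac{w(n-1)}m\ge\frac{h(6n)}{36m}.$$

For $k\ge2$, take the least $j$ with $m^{j-1}\ge2n$, so that $m^j<2m^2n$. Counting only split blocks of length $m^j$ gives

$$\mathsf P(E_n)\ge a_jm^{-2j}(m^{j-1}-n+1)\ge\frac{h(6m^2n)}{144m}.$$

Given $E_n$, the block has amplitude $1$ and configuration $C$ with probability $\pi(C)\delta^3/(1+\delta^3)$. In that event, $(X_1,\dots,X_n)$ has its law under $G_C$, by stationarity. The claim follows with $r=6m^2$. □

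*Proof of Argument 3.* For $G,\tilde G\in\mathcal K$, define

$$\Delta(G,\tilde G)=\sup_C\ \sup_J\ \frac{\mathrm{TV}(G_C|_J,\tilde G_C|_J)}{|J|},$$

where $J$ ranges over the nonempty finite subsets of $\mathbb Z$. This metric is complete. Indeed, the finite-dimensional laws of a Cauchy sequence converge to consistent limits, the conditions defining $\mathcal K$ pass to these limits, and the convergence holds in $\Delta$.

Construct $\Psi G$ and $\Psi\tilde G$ with the same hidden variables. Their conditional laws on $J$ are products that differ only in the factors coming from copies. Their total variation distance is therefore at most $\Delta(G,\tilde G)$ times the number of copied sites in $J$. That number has mean at most $w(0)|J|\le|J|/18$. Hence $\Delta(\Psi G,\Psi\tilde G)\le\Delta(G,\tilde G)/18$, and Banach's fixed-point theorem applies. □

## Appendix B. Proof of Theorem 3.2

Since $h$ is nonincreasing and at most $1$,

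$$\sum_{n=1}^th(rn)\ge\frac1r\sum_{i=r}^{rt+r-1}h(i)\ge\frac{H(t)-r}r.\tag{B.1}$$

We combine this with the change of measure of [8].

**Lemma B.1.** *Suppose $H(t)\to\infty$. Let $C=(\theta_1,\theta_2)$ and $C'=(\theta,\theta_2)$, with $\theta_1<\theta_2<\theta$. Let $\mathsf P$ have rewards from $C$ and side law $G$. Let $\mathsf P'$ have rewards from $C'$ and side law $G'$, where $G'(x_1^n)\ge\kappa h(rn)G(x_1^n)$ for all strings. If a rule has $\mathsf E'T_{\inf}(t)=o(H(t)^\varepsilon)$ for all $\varepsilon>0$, then for $0<\varepsilon<1$,*

$$\mathsf P\Big(T_{\inf}(t)\le\frac{(1-\varepsilon)\log H(t)}{I(\theta_1,\theta)}\Big)\to0.$$

*Proof.* Draw the successive rewards of each arm in advance. Let $\mathsf Q$ be the law with rewards from $C'$ and side law $G$. The decision $\phi_n$ depends on the side process only through $X_1,\dots,X_n$. Therefore

$$\mathsf E'T_{\inf}(t)=\sum_{n\le t}\mathsf P'(\phi_n=2)\ge\kappa\,\mathsf E_{\mathsf Q}\sum_{n\le t}h(rn)1\{\phi_n=2\}.\tag{B.2}$$

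Put $s=\lfloor(1-\varepsilon)\log H(t)/I(\theta_1,\theta)\rfloor$. Let $L_s$ be the log-likelihood ratio of $F_{\theta_1}$ to $F_\theta$ on the first $s$ rewards of arm 1. Let $T_1(t)$ count the pulls of arm 1, and set

$$E=\{T_1(t)\le s,\ L_s\le(1-\varepsilon/2)\log H(t)\}.$$

This event depends on the rewards of arm 1 only through the first $s$. Hence $\mathsf Q(E)\ge H(t)^{-1+\varepsilon/2}\,\mathsf P(E)$.

On $E$, the last sum in (B.2) is at least $(H(t)-r)/r-s$, which exceeds $H(t)/(2r)$ for large $t$. Consequently,

$$\mathsf E'T_{\inf}(t)\ge\frac\kappa{2r}H(t)^{\varepsilon/2}\,\mathsf P(E),$$

and so $\mathsf P(E)\to0$. By the law of large numbers, $\mathsf P(L_s>(1-\varepsilon/2)\log H(t))\to0$. It follows that $\mathsf P(T_1(t)\le s)\to0$. □

To prove Theorem 3.2, note that $H(t)\to\infty$ forces $k\le3$. We may assume that $M_C=2$ and $K_C<\infty$.

Consider those $\theta>\theta_2$ for which $(\theta,\theta_2)$ is related to $C$. If $\Theta$ is finite, these are all the parameters above $\theta_2$. If $\Theta$ is an interval, they are dense among those parameters. By R2, the infimum of $I(\theta_1,\theta)$ over them is $K_C$ in either case. Lemma B.1 and (3.1) now give the first part of (3.2). The second part follows by Markov's inequality. □

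*Proof of Corollary 5.3.* Let $G$ be the i.i.d. family. Appendix A shows that $\Psi G$ is a stationary family in $\mathcal G(\alpha,k)$, so the rule is $H$-good for it. By Argument 2, Lemma B.1 applies with side laws $G_C$ and $(\Psi G)_{C'}$. Conclude as above. □

## Appendix C. Proof of Theorem 4.1

Fix $C$. Below, $c$ denotes a finite constant that may change from line to line. It may depend on $C$ and $\varepsilon$, but not on $t$ or on the member of $\mathcal G(\alpha,k)$. We draw rewards in advance, with a separate independent list for each arm and each subroutine. This does not change the law of the experiment.

**Lemma C.1.** *The probabilities $e_n=\mathsf P_C(S_n\ne M_C)$ satisfy $\sum_{n\le t}e_n\le cH(t)$ for all $t$.*

*Proof.* Let $2\gamma>0$ be the distance from $p_C$ to $\{p_{C'}:M_{C'}\ne M_C\}$. If $S_n\ne M_C$, then some empirical frequency differs from its mean by at least $\gamma$. It therefore suffices to fix $x$, put $\zeta_i=1\{X_i=x\}-p_C(x)$, and bound the sum of

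$$P_n=\mathsf P_C\big(|\zeta_1+\dots+\zeta_n|\ge\gamma n\big).$$

If $k\ge4$, the fourth moment of $\zeta_1+\dots+\zeta_n$ is at most $3n^2$. Then $P_n\le3/(\gamma^4n^2)$, which is summable.

Let $k\le3$, and fix an integer $q>6/\gamma$. For $n\ge q^2$, put $b=\lfloor n/q\rfloor$. Divide the indices into $q$ consecutive runs of length $b$ and a remainder shorter than $b$. Call a run *deviant* if its sum has modulus at least $\gamma b/2$.

If at most two runs are deviant, the total has modulus at most $\gamma n/2+3b<\gamma n$. Otherwise, two nonadjacent runs are deviant. Hence

$$P_n\le q^2\big(v_b^2+\alpha(b)\big),\tag{C.1}$$

where $v_b$ is any upper bound on the probability that a run of length $b$ is deviant. Each $b$ arises from at most $q$ values of $n$.

For $k=1$, we have $|\mathrm{Cov}(\zeta_i,\zeta_j)|\le\alpha(|i-j|)$ when $i\ne j$. A run thus has variance at most $2bH(b)$, and we may take $v_b=8H(b)/(\gamma^2b)$. Hardy's inequality, applied to the sequence $1+h(1),h(2),\dots,h(t)$, gives

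$$\sum_{b\le t}\Big(\frac{H(b)}b\Big)^2\le4\Big((1+h(1))^2+\sum_{n=2}^th(n)^2\Big)\le8H(t).$$

Summing (C.1) proves the claim in this case.

For $k\in\{2,3\}$, we may take $v_b=4/(\gamma^2b)$. Chebyshev's inequality also gives $P_n\le1/(\gamma^2n)\le q^2/b$. Together with (C.1), this yields $P_n\le q^2(v_b^2+h(b))$, and the claim again follows by summing. □

*Proof of Lemma 4.1.* Let $\phi$ and $B_\nu$ be the rule and the tests of R3. A *test pair* is one pull of each arm, hidden from $\phi$. In stage $j=1,2,\dots$, the rule $\psi$ does the following.

1. It continues $\phi$ until $\phi$ has made $2^j$ pulls in total. Let $A_j$ be an arm that $\phi$ has pulled most often.
2. It adds test pairs, if necessary, until their total number $\nu$ satisfies $\nu\ge\sqrt j$ and either $B_\nu=A_j$ or $\nu\ge j^2$.

Call the final number $\nu_j$, and note that $\nu_j\le j^2$. The verdict of stage $j$ is $B_{\nu_j}$. The recommendation $\hat M_n$ is the verdict of the last completed stage, or arm 1 if there is none.

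Let $\Lambda$ be the last $\nu$ with $B_\nu\ne M_C$, or $0$ if there is none. It has an exponential tail and is independent of $(A_j)$. By Markov's inequality and R3, $\mathsf P_C(A_j\ne M_C)\le cj2^{-j}$.

A wrong verdict in stage $j$ requires either $\Lambda\ge j^2$, or both $A_j\ne M_C$ and $\Lambda\ge\sqrt j$. Stage $j+1$ ends within $2^{j+1}+2(j+1)^2\le c2^j$ pulls. Therefore

$$\mathsf E_CW\le c+c\sum_j2^j\big(e^{-j^2/c}+j2^{-j}e^{-\sqrt j/c}\big)<\infty.$$

If $A_j=M_C$, then $\nu_j\le\max\{\nu_{j-1},\lceil\sqrt j\rceil,\Lambda+1\}$, where $\nu_0=0$. By induction,

$$\nu_j\le\lceil\sqrt j\rceil+\Lambda+1+\sum_ii^2\,1\{A_i\ne M_C\},$$

and so $\mathsf E_C\nu_j\le\sqrt j+c$. For $n\ge2$, the first $n$ pulls of $\psi$ occur within $\lceil\log_2n\rceil$ stages. Thus

$$\mathsf E_CT^\psi_{\inf}(n)\le\mathsf E_CT^\phi_{\inf}(2n)+O(\sqrt{\log n}),$$

which proves the lemma. □

**Analysis of the scheme.** Indexed by its own pulls, the trajectory of $\psi$ is independent of $\{X_t\}$. In particular, so is $W$. Let $D_t$ count the times $n\le t$ with $S_n\ne M_C$.

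A call to $\psi$ up to time $t$ requires $N<H(t)$, a wrong recommendation, or a wrong side guess. Every call increases $N$, so there are at most $\lceil H(t)\rceil+W+D_t$ calls. The number of inferior pulls in line 2 is therefore at most

$$T^\psi_{\inf}\big(\lceil H(t)\rceil+D_t\big)+W.$$

Lemma 4.1 gives $\mathsf E_CT^\psi_{\inf}(n)\le(1/K_C+\varepsilon)\log n+c$ for all $n\ge1$. By independence, Jensen's inequality and Lemma C.1, line 2 contributes in expectation at most

$$\Big(\frac1{K_C}+\varepsilon\Big)\log\big(\lceil H(t)\rceil+\mathsf E_CD_t\big)+c\le\Big(\frac1{K_C}+\varepsilon\Big)\log H(t)+c.$$

An inferior pull in line 3 at time $n$ requires $S_n\ne M_C$, and also $\hat M_N\ne M_C$ with $N\ge H(n)$. The latter implies $W\ge H(n)$. The set $\{n:H(n)\le W\}$ is an initial segment of $\mathbb N$, possibly empty or infinite. By independence and Lemma C.1, the expected number of such pulls over all time is at most

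$$\mathsf E_C\sum_{n:\,H(n)\le W}e_n\le c\,\mathsf E_CW<\infty.$$

Adding the two contributions proves Theorem 4.1. □

## References

[1] R. Agrawal, D. Teneketzis, V. Anantharam, Asymptotically efficient adaptive allocation schemes for controlled i.i.d. processes: finite parameter space, IEEE Trans. Automat. Control 34 (1989) 258–267.

[2] H. Berbee, Convergence rates in the strong law for bounded mixing sequences, Probab. Theory Related Fields 74 (1987) 255–270.

[3] R.C. Bradley, A stationary, pairwise independent, absolutely regular sequence for which the central limit theorem fails, Probab. Theory Related Fields 81 (1989) 1–10.

[4] K. Buyukkalayci, O. Hanna, C. Fragouli, Mixing makes Markovian contexts cheap for linear bandits, arXiv:2603.12530, 2026.

[5] R. Degenne, E. Garcelon, V. Perchet, Bandits with side observations: bounded vs. logarithmic regret, Proc. UAI, 2018; arXiv:1807.03558.

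[6] Y. Hou, Z. Zhong, V.Y.F. Tan, On the benefits of free exploration for regret minimization in multi-armed bandits, arXiv:2605.25789, 2026.

[7] S. Janson, Some pairwise independent sequences for which the central limit theorem fails, Stochastics 23 (1988) 439–448.

[8] T.L. Lai, H. Robbins, Asymptotically efficient adaptive allocation rules, Adv. in Appl. Math. 6 (1985) 4–22.

[9] T. Lattimore, R. Munos, Bounded regret for finite-armed structured bandits, Proc. NIPS, 2014; arXiv:1411.2919.

[10] B. Matérn, Spatial Variation, second ed., Springer, Berlin, 1986.

[11] E. Rio, A maximal inequality and dependent Marcinkiewicz–Zygmund strong laws, Ann. Probab. 23 (1995) 918–937.

[12] P.C. Shields, Two divergence-rate counterexamples, J. Theoret. Probab. 6 (1993) 521–545.

[13] D. Szynal, On complete convergence for some classes of dependent random variables, Ann. Univ. Mariae Curie-Skłodowska Sect. A 47 (1993) 145–150.

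[14] C.-C. Wang, S.R. Kulkarni, H.V. Poor, Arbitrary side observations in bandit problems, Adv. in Appl. Math. 34 (2005) 903–938.

[15] C.-C. Wang, S.R. Kulkarni, H.V. Poor, Bandit problems with side observations, IEEE Trans. Automat. Control 50 (2005) 338–355.

[16] S. Xu, An ergodic process of zero divergence-distance from the class of all stationary processes, J. Theoret. Probab. 11 (1998) 181–195.
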